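# ATTAINABLE RESIDUAL NORMS AND INERTIAS IN KRYLOV SUBSPACE METHODS FOR LYAPUNOV EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses two questions of Jaimoukha and Kasenally [*SIAM J. Numer. Anal.*, 31 (1994), pp. 227–251] on the equation $AP+PA'+BB'=0$: how the *Arnoldi* and *GMRES* solutions are connected, and what inertia the GMRES solution can have. When the projected matrices are stable, the two residual norms satisfy $g_m^{-2}\ge g_{m-1}^{-2}+a_m^{-2}$, with equality at the first step if $B$ has one column. We prove that for one column there is no other restriction, even if the spectrum of $A$ is prescribed. For two or more columns, every pair of histories satisfying the inequalities strictly occurs with $A$ symmetric negative definite. We also show that, for one column and $A$ arbitrarily close to $-I$, the GMRES solutions can have any sequence of nonsingular inertias with at least one positive eigenvalue. For three or more columns they can be negative definite at every step before termination, although $A+A'<0$.

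**Key words.** Arnoldi, GMRES, Lyapunov matrix equation, Krylov subspace methods, prescribed convergence, inertia

**AMS subject classifications.** 65F10, 65F45, 15A24

## 1. Introduction.

We consider low-rank approximate solutions of the real Lyapunov equation

$$AP+PA'+BB'=0,\qquad A\in\mathbb R^{N\times N},\quad B\in\mathbb R^{N\times p}.\tag{1}$$

A matrix is *stable* if its eigenvalues have negative real parts, and *dissipative* if its symmetric part is negative definite. For stable $A$, the solution of (1) is the positive semidefinite Gramian required in model reduction.

The Arnoldi method of Saad [13] approximates $P$ on a Krylov space by means of a Galerkin condition. Jaimoukha and Kasenally [7] extended it to $p>1$ and introduced a more expensive GMRES method, which minimises the Frobenius norm of the residual. They asked whether the two methods are connected as they are for linear systems, and what can be said about the inertia of the GMRES solution.

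Write $a_m$ and $g_m$ for the Arnoldi and GMRES residual norms at step $m$. For linear systems, Brown [1] and Cullum and Greenbaum [3] showed that

$$g_m^{-2}=g_{m-1}^{-2}+a_m^{-2}.\tag{2}$$

Each history therefore determines the other, and the best Arnoldi residual so far is within a factor $\sqrt{m+1}$ of $g_m$ [2]. Greenbaum, Pták, and Strakoš [5] proved that any nonincreasing GMRES history can occur with any nonzero eigenvalues. Duintjer Tebbens and Meurant [4] prescribed the Ritz values as well.

For (1), the closest earlier result is due to Mikkelsen [11]: any positive Arnoldi history occurs with $p=1$ and $A$ symmetric negative definite. It does not prescribe the GMRES history. Lund and Palitta [10] express the GMRES solution through a modification of the Kronecker form of the Arnoldi equation. It is known that this solution need not be semidefinite; see Lin and Simoncini [9] and Palitta and Simoncini [12]. We know of no earlier description of the attainable pairs of histories or the attainable inertias.

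For Lyapunov equations, (2) becomes the inequality

$$g_m^{-2}\ge g_{m-1}^{-2}+a_m^{-2}.\tag{3}$$

This is elementary, and our main result is its converse. For $p=1$ and stable projected matrices, (3) with equality at $m=1$ describes exactly the pairs of histories that occur. The constructions use strongly graded matrices, and we make no claim about the histories attainable under a bound on the condition number.

Section 2 proves (3) and describes the set of residuals. Section 3 proves the converse. Section 4 treats symmetric matrices for $p\ge2$ and dissipative matrices for $p=1$. In the latter case there is a further restriction, but GMRES can still reach any tolerance in three steps while every Arnoldi residual before termination is arbitrarily large. Section 5 concerns the inertia. An example is given in §6 and conclusions in §7.

## 2. Krylov subspace residuals.

This section fixes the notation and derives the two facts on which the residual constructions rest. We write $\langle Y,Z\rangle=\operatorname{tr}(Y'Z)$. Unmarked norms are Frobenius or Euclidean norms. Coordinate vectors are numbered $e_0,e_1,\ldots$.

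### 2.1. The Arnoldi and GMRES solutions.

We always assume that $B$ has full column rank and that $n$ steps of the block Arnoldi process are taken without breakdown. For $m\le n$, let $V_m$ be the resulting orthonormal basis of $\operatorname{span}[B\ AB\ \cdots\ A^{m-1}B]$. Then

$$AV_m=V_{m+1}\bar A_m,\qquad \bar A_m=\begin{bmatrix}A_m\\A_{m+1,m}E_m'\end{bmatrix},\qquad B=V_mB_m,$$

where $A_m$ is block upper Hessenberg, $A_{m+1,m}$ is nonsingular, and $E_m$ holds the last $p$ columns of $I_{mp}$. Conversely, any block upper Hessenberg matrix with nonsingular subdiagonal blocks arises in this way, up to orthogonal changes of basis within the blocks.

For symmetric $X$, the residual of $V_mXV_m'$ in (1) is $V_{m+1}R_m(X)V_{m+1}'$, where

$$R_m(X)=\begin{bmatrix}M&XE_mA_{m+1,m}'\\A_{m+1,m}E_m'X&0\end{bmatrix},\qquad M=A_mX+XA_m'+B_mB_m'.\tag{4}$$

The Arnoldi solution $X_m^A$ is defined by $M=0$. If $A_m$ is stable, it is unique and positive definite, since $(A_m,B_m)$ is controllable. The GMRES solution $X_m^{GM}$ minimises $\|R_m(X)\|$ and is characterised by the normal equation [7, (36)]

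$$A_m'M+MA_m+DX+XD=0,\qquad D=E_mA_{m+1,m}'A_{m+1,m}E_m'.\tag{5}$$

If the last nonzero block row of $X$ is the $j$th, then block row $j+1$ of $R_m(X)$ is nonzero. The linear part of $R_m$ is therefore injective. It follows that $X_m^{GM}$ is unique and continuous in the data, whether or not $A_m$ is stable, and that no residual vanishes.

Put $a_m=\|R_m(X_m^A)\|$, $g_m=\|R_m(X_m^{GM})\|$, and $g_0=\|BB'\|$. In statements about these norms we scale $B$ so that $g_0=1$. Multiplying $A$ by a positive number changes neither the norms nor the inertias.

**LEMMA 2.1.** *If $A_m$ is stable, then* (3) *holds. It holds with equality if $p=m=1$.*

*Proof.* We use residual smoothing, as for linear systems [14]. The residual of $X_{m-1}^{GM}\oplus0$ is supported on the leading block of (4), where that of $X_m^A$ vanishes. The affine combination with weights $1-t$ and $t$ thus has squared residual norm $(1-t)^2g_{m-1}^2+t^2a_m^2$. Minimising over $t$ gives (3). If $p=m=1$, every $X$ is such a combination. □

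### 2.2. Residual polynomials.

Let $p=1$ and $B=b$ with $\|b\|=1$. The Arnoldi vectors are $\pi_j(A)b$, where $\pi_0=1$ and $\pi_j$ has degree $j$ and positive leading coefficient. These polynomials satisfy

$$x[\pi_0\ \cdots\ \pi_{m-1}]=[\pi_0\ \cdots\ \pi_m]\bar A_m,\tag{6}$$

and the zeros of $\pi_m$ are the eigenvalues of $A_m$.

We describe residuals by bivariate polynomials, a standard device (see [8]), and expand them in a graded basis. For $\epsilon>0$, define the upper triangular matrix $U_m=(U_{ij})_{i,j=0}^m$ by

$$\pi_j=\sum_{i\le j}U_{ij}\phi_i,\qquad \phi_i(x)=\epsilon^{i(i-1)/2}x^i.$$

Let $\Lambda_k$ have the entries $(-1)^d\epsilon^{d^2}$ in the positions $(k+d,k-d)$, $d\in\mathbb Z$, and zeros elsewhere. It is truncated to the order required by the context.

**LEMMA 2.2.** *Let $R$ be symmetric of order $m+1$, and put $r(x,y)=\sum R_{ij}\pi_i(x)\pi_j(y)$. The following are equivalent:*

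(a) *$R=R_m(X)$ for some symmetric $X$;*

(b) *$r(x,-x)=1$ for all $x$;*

(c) *$R$ satisfies*

$$\langle U_m'\Lambda_kU_m,R\rangle=\delta_{k0},\qquad k=0,\ldots,m.\tag{7}$$

*Proof.* By (6), statement (a) says that

$$r(x,y)=1+(x+y)\sum_{i,j<m}X_{ij}\pi_i(x)\pi_j(y).$$

This implies (b). If (b) holds, then $(r-1)/(x+y)$ is a symmetric polynomial of degree less than $m$ in each variable, which gives (a).

The coefficient matrix of $r$ in the basis $\phi_i(x)\phi_j(y)$ is $U_mRU_m'$. In $r(x,-x)$ the terms with $i+j$ odd cancel by symmetry. Since $\phi_{k+d}\phi_{k-d}=\epsilon^{d^2}\phi_k^2$,

$$r(x,-x)=\sum_{k=0}^m(-1)^k\langle\Lambda_k,U_mRU_m'\rangle\,\phi_k(x)^2.$$

Hence (b) and (c) are equivalent. □

The system (7) remains meaningful at $\epsilon=0$, where $\Lambda_k=e_ke_k'$. Its equations are linearly independent for every $\epsilon\ge0$ and every nonsingular $U_m$. Its minimum norm solution is a linear combination of the matrices $U_m'\Lambda_kU_m$, and the coefficients are therefore continuous in $(\epsilon,U_m)$ up to $\epsilon=0$. For $\epsilon>0$ this solution is the GMRES residual.

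## 3. The attainable residual norms.

In this section $p=1$. We wish to know whether Lemma 2.1 can be improved.

**PROBLEM 3.1.** Given positive numbers $\alpha_1,\ldots,\alpha_n$ and $\gamma_0=1,\gamma_1,\ldots,\gamma_n$, find $A$ and $B$ such that $A_m$ is stable, $a_m=\alpha_m$, and $g_m=\gamma_m$ for $m=1,\ldots,n$.

**THEOREM 3.1.** *For $p=1$, Problem* 3.1 *has a solution if and only if*

$$\gamma_1^{-2}=1+\alpha_1^{-2},\qquad \gamma_m^{-2}\ge\gamma_{m-1}^{-2}+\alpha_m^{-2}\quad(2\le m\le n).\tag{8}$$

*In that case $A$ may be chosen of order $n+1$, with any prescribed real monic characteristic polynomial $\psi$ of that degree. In particular, $A$ may be chosen stable.*

*Proof.* Necessity is Lemma 2.1. For sufficiency it is enough to construct the polynomials $\pi_1,\ldots,\pi_n$. Indeed, let $A$ represent multiplication by $x$ on $\mathbb R[x]/(\psi)$ in the basis $\pi_0,\ldots,\pi_n$, and let $b=e_0$. Then $A$ has characteristic polynomial $\psi$, and $\pi_j(A)b=e_j$.

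The Arnoldi residual at step $m$ has the form

$$\begin{bmatrix}0&y_m\\y_m'&0\end{bmatrix},\qquad y_m\in\mathbb R^m.\tag{9}$$

We take the vectors $y_m$ as parameters. Their lengths will fix the Arnoldi history, and their directions the GMRES history.

*Step 1: construction of the polynomials.* Define recursively

$$z_0=1,\qquad z^{(m)}=(z_0,\ldots,z_{m-1})',\qquad z_m=\frac1{2y_m'z^{(m)}}.$$

Call $y=(y_1,y_2,\ldots)$ *admissible* if, for each $m$, the number $y_m'z^{(m)}$ and the entries $1,\ldots,m-1$ of $y_m$ are positive. Entry $0$ may have either sign. Admissibility is an open condition, and it implies that all $z_m$ are positive.

Start from $U_0=[1]$. Given $U_{m-1}$, put $v=\begin{bmatrix}U_{m-1}y_m\\0\end{bmatrix}$. Determine $w=(w_0,\ldots,w_{m-1},1)'$ from the linear system

$$2w'\Lambda_kv=\delta_{k0},\qquad k=0,\ldots,m-1,\tag{10}$$

and let $U_m$ be the upper triangular matrix with leading block $U_{m-1}$ and last column $w$.

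At $\epsilon=0$, the matrix $U_m$ is the identity with its top row replaced by $(z_0,\ldots,z_m)$. To see this, assume it for $U_{m-1}$. Then $v_0=y_m'z^{(m)}$, and $v_k$ is entry $k$ of $y_m$ for $1\le k<m$. All these numbers are positive. The system (10) reads $2w_kv_k=\delta_{k0}$, so it is nonsingular and gives $w=z_me_0+e_m$.

Consequently $U_m$ is defined and continuous for $(\epsilon,y)$ near any point $(0,y^0)$ with $y^0$ admissible. For $\epsilon>0$, it defines $\pi_0,\ldots,\pi_m$.

*Step 2: stability and the Arnoldi norms.* Let $(\epsilon,y)$ be close to such a point, with $\epsilon>0$. If $R$ is the matrix (9), then $U_mRU_m'=wv'+vw'$. By (10) and $v_m=0$, it satisfies (7). With $u=\sum_{j<m}v_j\phi_j$, Lemma 2.2 gives

$$\pi_m(x)u(-x)+u(x)\pi_m(-x)=1.\tag{11}$$

We locate the zeros of $u$ by the classical argument for rapidly decreasing coefficients [6]. For $k=0,\ldots,m-1$,

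$$\epsilon^{k^2/2}u(-\epsilon^{1/2-k})=\sum_{j<m}(-1)^jv_j\epsilon^{(j-k)^2/2},$$

which has the sign $(-1)^k$ for small $\epsilon$. So all $m-1$ zeros of $u$ are negative.

It follows that $\pi_m/u=\lambda x+f(x)$, where $\lambda>0$ and $f$ is rational and bounded on the closed right half-plane. On the imaginary axis, (11) gives $\operatorname{Re}f=1/(2|u|^2)>0$. By the minimum principle, $\operatorname{Re}f\ge0$ on the half-plane. Hence $\operatorname{Re}(\pi_m/u)>0$ on the closed right half-plane, and $A_m$ is stable. The residual (9) is then the Arnoldi residual, and $a_m=\sqrt2\|y_m\|$.

*Step 3: the GMRES norms at $\epsilon=0$.* Let $G_m(\epsilon,y)$ be the reciprocal of the squared norm of the minimum norm solution of (7). It is continuous, depends only on $\epsilon,y_1,\ldots,y_m$, and equals $g_m^{-2}$ for $\epsilon>0$.

At $\epsilon=0$ the equations (7) are $\sum z_iz_jR_{ij}=1$ and $R_{kk}=0$ for $k\ge1$. Thus

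$$G_m(0,y)=1+2\sum_{0\le i<j\le m}z_i^2z_j^2.$$

If $\theta$ is the angle between $y_m$ and $z^{(m)}$, then

$$G_m(0,y)-G_{m-1}(0,y)=2z_m^2\|z^{(m)}\|^2=\frac1{2\|y_m\|^2\cos^2\theta}.\tag{12}$$

*Step 4: choice of the parameters.* We construct, by induction on $m$ and for all small $\epsilon>0$, vectors $y_m(\epsilon)$ such that

$$\sqrt2\|y_m(\epsilon)\|=\alpha_m,\qquad G_m(\epsilon,y(\epsilon))=\gamma_m^{-2},$$

and such that $y(\epsilon)$ tends to an admissible limit $y^0$ as $\epsilon\to0$.

Assume this done up to $m-1$. By continuity, $G_{m-1}(0,y^0)=\gamma_{m-1}^{-2}$. Let $z^{(m)}$ be the vector determined by $y^0$, and put $\hat z=z^{(m)}/\|z^{(m)}\|$.

Suppose first that (8) is strict at $m$, so that $m\ge2$. Let $t$ be the unit vector in the direction of $z^{(m)}-\|z^{(m)}\|^2e_0$. It is orthogonal to $\hat z$, and its entries $1,\ldots,m-1$ are positive. Hence

$$y_m=\frac{\alpha_m}{\sqrt2}(\hat z\cos\theta+t\sin\theta),\qquad 0<\theta<\pi/2,$$

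is an admissible continuation of $y^0$. By (12), $G_m(0,\cdot)$ increases strictly along this arc from $\gamma_{m-1}^{-2}+\alpha_m^{-2}$ to infinity. It therefore equals $\gamma_m^{-2}$ at some interior point $\theta_0$. As $\epsilon\to0$, $G_m$ converges uniformly on a compact interval about $\theta_0$. The intermediate value theorem supplies solutions $\theta(\epsilon)\to\theta_0$.

Suppose now that equality holds in (8) at $m$. Let $R^-$ be the minimum norm solution of (7) at step $m-1$, and write

$$Z:=\frac{R^-}{\|R^-\|^2}=\sum_{k<m}\mu_kU_{m-1}'\Lambda_kU_{m-1},\qquad \hat Z:=\sum_{k<m}\mu_kU_m'\Lambda_kU_m.$$

Here $\mu_0=\langle Z,R^-\rangle=1$, so $\langle\hat Z,R\rangle=1$ for every solution $R$ of (7) at step $m$. By triangularity, the leading block of $\hat Z$ is $Z$.

Let $s\in\mathbb R^m$ be the part of the last column of $\hat Z$ above the diagonal. Taking $R$ to be (9), and then applying the Cauchy–Schwarz inequality to a general $R$ (for which $R_{mm}=0$), gives

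$$2s'y_m=1,\qquad G_m\le G_{m-1}+2\|s\|^2.\tag{13}$$

At $\epsilon=0$, the off-diagonal entries of $\hat Z$ are $z_iz_j$, so $s=z_mz^{(m)}$. The direction of this vector does not depend on $y_m$.

Put $y_m^0=\alpha_m\hat z/\sqrt2$, which is admissible. On a small closed ball about $y_m^0$, consider the continuous map

$$y_m\mapsto\frac{\alpha_m}{\sqrt2}\,\frac{s}{\|s\|},$$

with the earlier parameters fixed at $y_j(\epsilon)$. As $\epsilon\to0$, it converges uniformly to the constant $y_m^0$. By Brouwer's theorem it has fixed points $y_m(\epsilon)\to y_m^0$.

At a fixed point, $s$ is parallel to $y_m$, and the first relation in (13) gives $2\|s\|^2=\alpha_m^{-2}$. The second gives $G_m\le\gamma_m^{-2}$, and Lemma 2.1 gives the reverse inequality.

This completes the induction. Any sufficiently small $\epsilon>0$ now yields the required polynomials. □

*Remark* 3.1. The Ritz values cannot be prescribed in addition. Given $\pi_0,\ldots,\pi_{m-1}$, the zeros of $\pi_m$ and the number $a_m$ determine $\pi_m$. The Ritz values and the Arnoldi history therefore determine the GMRES history.

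## 4. Extensions to dissipative matrices.

In practice, stability of the matrices $A_m$ is usually secured by assuming $A+A'<0$. This section examines how much of Theorem 3.1 survives under that assumption.

### 4.1. Several columns.

For $p\ge2$, even symmetry of $A$ can exclude only cases of equality in (3).

**THEOREM 4.1.** *Let $p\ge2$, and suppose that $\gamma_m^{-2}>\gamma_{m-1}^{-2}+\alpha_m^{-2}$ for $m=1,\ldots,n$. Then Problem* 3.1 *has a solution with $A$ symmetric negative definite of order $(n+1)p$.*

*Proof.* We combine two families of tridiagonal matrices of order $n+1$, each with starting vector $e_0$.

The first family satisfies (2) in the limit. Given positive $f_1,\ldots,f_n$, put $z_0=1$ and $z_j=1/(\sqrt2f_j)$. Define the negative definite matrix

$$T=-\sum_{j=0}^n\epsilon^{-j}c_jc_j',\qquad c_j=e_j-\frac{z_j}{z_{j+1}}e_{j+1}\quad(j<n),\qquad c_n=e_n.$$

By (6), the polynomials $q_j=\pi_j/z_j$ of $T$ satisfy

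$$q_{j+1}=q_j+\epsilon^jxq_j+\epsilon(z_{j-1}/z_j)^2(q_j-q_{j-1}),$$

where the last term is absent for $j=0$. Since $\epsilon^jx\phi_i=\epsilon^{j-i}\phi_{i+1}$, the entries of $U_m$ are polynomials in $\epsilon$. At $\epsilon=0$ they are $U_{ij}=z_j$ for $i\le j$. Subtracting consecutive equations of (7) then gives

$$z_k^2R_{kk}+2z_k\sum_{j>k}z_jR_{kj}=\delta_{k0}.$$

These equations involve disjoint sets of entries. Their minimum norm solution has squared norm $(1+2\sum_{j=1}^mz_j^2)^{-1}$. On matrices of the form (9), the first $m$ equations form a nonsingular system with solution $y_m=e_0/(2z_m)$. Hence, as $\epsilon\to0$ and locally uniformly in $f$,

$$a_m(T)\to f_m,\qquad g_m(T)^{-2}\to1+\sum_{j=1}^mf_j^{-2}.\tag{14}$$

The second family follows Mikkelsen [11]. Given positive $t_1,\ldots,t_n$, build a symmetric tridiagonal matrix $S$ starting from $S_1=[-1]$. Once $S_m<0$ is known, $a_m(S)$ is a positive multiple of the next subdiagonal entry. Choose that entry so that $a_m(S)=t_m$, and choose the next diagonal entry so that its Schur complement is $-1$. Then $S<0$, and $S$ depends continuously on $t$.

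The pairs $(\alpha,\gamma)$ satisfying the hypothesis form an open subset of $\mathbb R^{2n}$. For such a pair and small $\epsilon$, define positive numbers by

$$f_m^{-2}=\gamma_m^{-2}-\gamma_{m-1}^{-2},\qquad t_m^2=\frac{\alpha_m^2-f_m^2}{(p-1)\epsilon^2},\qquad\beta^2=1-(p-1)\epsilon^2.$$

With $p$ summands in each case, put

$$A=T\oplus S\oplus\cdots\oplus S,\qquad B=\sqrt\beta\,e_0\oplus\sqrt\epsilon\,e_0\oplus\cdots\oplus\sqrt\epsilon\,e_0.$$

Then $g_0=1$, and the Krylov space is the direct sum of those of the summands. The Arnoldi solution is block diagonal. So is the GMRES solution, because off-diagonal blocks of $X$ contribute only to off-diagonal blocks of the residual. Therefore

$$a_m^2=\beta^2a_m(T)^2+\alpha_m^2-f_m^2,\qquad g_m^2=\beta^2g_m(T)^2+(p-1)\epsilon^2g_m(S)^2.$$

Since $g_m(S)\le1$, (14) shows that the continuous map $\Phi_\epsilon:(\alpha,\gamma)\mapsto(a,g)$ tends locally uniformly to the identity. Let $\omega^*$ be the required pair. For small $\epsilon$, the map $\omega\mapsto\omega-\Phi_\epsilon(\omega)+\omega^*$ sends a small closed ball about $\omega^*$ into itself. A fixed point satisfies $\Phi_\epsilon(\omega)=\omega^*$. □

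### 4.2. One column.

For $p=1$, dissipativity does impose a further restriction. To find it, we compute the second step explicitly. After scaling $A$, write

$$\bar A_2=\begin{bmatrix}-z&q\\1&-d\\0&h\end{bmatrix},\qquad \sigma=z+d,\qquad\chi=zd-q.\tag{15}$$

The matrices $A_1$ and $A_2$ are stable exactly when $z,\sigma,\chi>0$, which we assume. Here $\pi_1=x+z$, $\pi_2=(x^2+\sigma x+\chi)/h$, and $g_1^{-2}=1+2z^2$.

Apply to Lemma 2.2(b) the linear functional that sends $1,x,x^2,x^3$ to $1,0,\mu,0$. This shows that the residuals at step 2 are the symmetric matrices with $R_{22}=0$ that satisfy, for all $\mu$,

$$R_{00}+2zR_{01}+(z^2-\mu)R_{11}+2[R_{02}\ R_{12}]s(\mu)=1,\qquad s(\mu)=\frac1h\begin{bmatrix}\chi+\mu\\z\chi-d\mu\end{bmatrix}.$$

The minimum norm solution is a multiple of the coefficient matrix of one of these equations. The same is true within the matrices of the form (9). Thus

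$$a_2^{-2}=\min_\mu2\|s(\mu)\|^2,\qquad g_2^{-2}=g_1^{-2}+\min_\mu\{(z^2-\mu)^2+2\|s(\mu)\|^2\}.$$

With $\mu_0=\chi(zd-1)/(1+d^2)$ and $w=2(1+d^2)/h^2$, these minima are

$$a_2^{-2}=\frac{2\chi^2\sigma^2}{(1+d^2)h^2},\qquad g_2^{-2}=g_1^{-2}+a_2^{-2}+\frac{w}{1+w}(z^2-\mu_0)^2.\tag{16}$$

**THEOREM 4.2.** *Let $p=1$.*

(a) *If $A$ is dissipative, then $g_2^{-2}\le g_1^{-2}+a_2^{-2}+4g_1^{-4}$.*

(b) *For every $n\ge3$ and $0<\epsilon<1$, there is a dissipative tridiagonal $A$ of order $n+1$ such that, with $b=e_0$,*

$$g_3\le\epsilon,\qquad a_m\ge1/\epsilon\quad(m=1,\ldots,n).$$

*Proof.* (a) Dissipativity gives $d>0$ and $|q+1|<2\sqrt{zd}$, so $\chi\le2(1+zd)$. Hence

$$|\mu_0|\le\frac{2(1+zd)^2}{1+d^2}\le2(1+z^2).$$

Thus $|z^2-\mu_0|\le2+3z^2\le2g_1^{-2}$, and (16) gives the claim.

(b) Put $\kappa=\sqrt\epsilon$ and $\delta=\kappa\epsilon/18$. Let $K$ be the skew symmetric tridiagonal matrix with subdiagonal

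$$(h_1,\ldots,h_n)=(1,\kappa,\tau,1,\ldots,1),\qquad 0<\tau\le1.$$

Set $H=K-\delta e_1e_1'$ and $A=H-\eta I$, where $\eta>0$. Then $A$ is dissipative. Write $H_m$ for the leading block of $H$ of order $m$.

The matrix $H_3$ has characteristic polynomial $x(x^2+\delta x+1+\kappa^2)$ and left null vector $v=(\kappa,0,1)'$. On symmetric matrices, the range of $X\mapsto H_3X+XH_3'$ is therefore the orthogonal complement of $vv'$. So some $X$, independent of $\tau$ and $\eta$, satisfies

$$\|H_3X+XH_3'+e_0e_0'\|=\frac{\kappa^2}{1+\kappa^2}<\epsilon.$$

Using this $X$ in (4), we can fix $\tau>0$ so that $g_3<\epsilon$ for all small $\eta$.

Next, $a_m\ge\sqrt2h_m\xi_m$, where $\xi_m$ is the last diagonal entry of $X_m^A$. By Plancherel's theorem,

$$\xi_m=\frac{(h_1\cdots h_{m-1})^2}{2\pi}\int_{-\infty}^\infty\frac{d\omega}{|\det((i\omega+\eta)I-H_m)|^2}.$$

If $H_m$ has an eigenvalue on the imaginary axis, Fatou's lemma gives $\xi_m\to\infty$ as $\eta\to0$. This covers every odd $m$, because $K_m$ then has a null vector whose odd-numbered entries vanish, and that vector is also a null vector of $H_m$.

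Otherwise $m$ is even and $H_m$ is stable. Since $H_me_0=e_1$ and $H_m+H_m'=-2\delta e_1e_1'$, substitution in the projected equation shows that

$$X_m^A\to(2\delta H_m'H_m)^{-1}\qquad(\eta\to0).$$

Now $\|H_m\|_2\le3$ and $h_m\ge\kappa$, so $\lim a_m\ge\sqrt2\kappa/(18\delta)>1/\epsilon$. A sufficiently small $\eta$ meets all the requirements. □

Part (b) rules out an analogue of the bound in [2] for dissipative Lyapunov equations, with any factor depending only on $m$ and $N$. The third step is the earliest at which such an example is possible: by (a), $a_1,a_2\ge1$ implies $g_2\ge1/\sqrt{19}$.

## 5. The inertia of the GMRES solution.

In all the problems constructed in this section, $A$ and the matrices $A_m$ are stable and $(A,B)$ is controllable. The exact solution and all the Arnoldi solutions are therefore positive definite.

**PROBLEM 5.1.** Given integers $\nu_1,\ldots,\nu_n$, find $A$ and $B$ such that $X_m^{GM}$ is nonsingular and has exactly $\nu_m$ negative eigenvalues for $m=1,\ldots,n$.

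### 5.1. Matrices close to $-I$.

The next result solves the problem completely for one column and $A$ near $-I$.

**THEOREM 5.1.** *Let $p=1$ and $0<\delta\le1/3$. Problem* 5.1 *has a solution with $\|A+I\|_2<\delta$ if and only if $0\le\nu_m\le m-1$ for every $m$. The order of $A$ may be taken to be $n+1$.*

*Proof.* For necessity, let $\|b\|=1$. Every symmetric $Y$ satisfies $\|AY+YA'+2Y\|\le\frac23\|Y\|$. The trial solution $bb'/2$ thus gives $g_m\le\frac13$.

Let $P_m=V_mX_m^{GM}V_m'$. The matrix $AP_m+P_mA'$ is an orthogonal projection of $-bb'$, so its norm is at most one, and $\|P_m\|\le\frac34$. Hence $\|bb'-2P_m\|\le\frac13+\frac12<1$, which implies $b'P_mb>0$.

For sufficiency we take

$$A=\begin{bmatrix}-1&c'\\\eta e_0&T\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix}.$$

Here $\eta>0$ is small, and $T$ is a Jacobi matrix of order $n$, that is, symmetric tridiagonal with positive subdiagonal $t_1,\ldots,t_{n-1}$. We require $\|T+I\|_2<\delta/2$. The first part of the argument finds the inertia as $\eta\to0$, and the second chooses $T$ and $c$. The case $m=1$ is covered by the necessity proof.

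*Reduction.* Let $m=k+1$ with $1\le k<n$, and let $c^{(k)}$ hold the first $k$ entries of $c$. With $\bar I=[I_k\ 0]'$, define

$$\mathcal LY=\bar T_kY\bar I'+\bar IY\bar T_k'.$$

The left null space of $\bar T_k-\bar I$ is spanned by a vector $\hat r$ with $\hat r_0=1$. Let $r$ hold its first $k$ entries. Then $r$ depends only on $T_k$, and $(I-T_k)r$ is a nonzero multiple of the last coordinate vector. Put

$$W_k=(\mathcal L^*\mathcal L)^{-1}\big(r\,c^{(k)\prime}+c^{(k)}r'\big).\tag{17}$$

Substitute

$$X=\begin{bmatrix}1/2&0\\0&0\end{bmatrix}+\eta\begin{bmatrix}\xi&x'\\x&Y\end{bmatrix}$$

into (4). As $\eta\to0$, the quadratic function $\eta^{-2}\|R_m(X)\|^2$ of $(\xi,x,Y)$ tends to

$$4\big(c^{(k)\prime}x-\xi\big)^2+2\big\|\tfrac12e_0+(\bar T_k-\bar I)x+\bar IYc^{(k)}\big\|^2+\|\mathcal LY\|^2.$$

The limit is strictly convex, so the minimisers converge. Eliminating $\xi$ and $x$ leaves

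$$\|\mathcal LY\|^2+2\big(\tfrac12+r'Yc^{(k)}\big)^2/\|\hat r\|^2,$$

whose minimiser is

$$Y=-\frac{W_k}{2\big(\|\hat r\|^2+r'W_kc^{(k)}\big)}.$$

The denominator is positive because $r'W_kc^{(k)}=\frac12\|\mathcal LW_k\|^2$. The Schur complement of the leading entry of $X_m^{GM}$ is $\eta(Y+o(1))$. It is therefore enough to make each $W_k$ nonsingular with exactly $\nu_{k+1}$ positive eigenvalues.

*Choice of $T$ and $c$.* Start with $T_1=[-1]$. Suppose that $T_k$ and $c^{(k-1)}$ have been chosen so that $\|T_k+I\|_2<\delta/2$ and $W_1,\ldots,W_{k-1}$ are as required. These conditions survive small perturbations, and they involve neither $t_k$ nor the last entry of $c^{(k)}$. Give that entry any provisional value.

Formula (17) extends continuously to $t_k=0$, where $\mathcal L^*\mathcal L$ is the square of $Y\mapsto T_kY+YT_k$. Write

$$T_k=-Q\Theta Q',\qquad\Theta=\operatorname{diag}(\theta_1,\ldots,\theta_k),$$

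with $Q$ orthogonal. The $\theta_i$ are positive and distinct. The last entries of the eigenvectors of a Jacobi matrix are nonzero, so no entry of $Q'r$ vanishes. Define $\zeta_i=(Q'c^{(k)})_i/(Q'r)_i$.

Replacing $c^{(k)}$ by $c^{(k)}+s(I-T_k)r$ changes only its last entry. At $t_k=0$, the resulting $W_k$ is congruent to $F+sC$, where

$$F_{ij}=\frac{\zeta_i+\zeta_j}{(\theta_i+\theta_j)^2},\qquad C_{ij}=\frac{2+\theta_i+\theta_j}{(\theta_i+\theta_j)^2}=\int_0^\infty(1+2t)e^{-(\theta_i+\theta_j)t}\,dt.$$

The integral shows that $C$ is positive definite.

We may assume that the zeros of $\det(F+sC)$ are simple. Its discriminant is a rational function of $(\theta,\zeta)$ and is not identically zero. Indeed, if $\theta_i=\omega^i$, $\zeta_i=i\theta_i$, and $\omega\to\infty$, then

$$\Theta^{1/2}(F+sC)\Theta^{1/2}\to\tfrac12\operatorname{diag}(1+s,\ldots,k+s).$$

So an arbitrarily small change of $(\theta,\zeta)$ makes the zeros simple. Such a change is realised by a small change of $(T_k,c^{(k)})$: apply the Lanczos process to the perturbed $-\Theta$ with starting vector $Q'e_0$, and recover $c^{(k)}$ from $\zeta$.

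As $s$ increases, $F+sC$ now passes from negative definite to positive definite, one eigenvalue at a time. Choose $s$ so that it is nonsingular with $\nu_{k+1}$ positive eigenvalues. Take the next diagonal entry of $T$ to be $-1$. Then choose $t_k>0$ so small that $W_k$ keeps its inertia and $\|T_{k+1}+I\|_2<\delta/2$.

When $T=T_n$ is complete, set the last entry of $c$ to zero. Each $W_k$ is linear in $c$, so we may scale $c$ by a positive number to obtain $\|c\|<\delta/4$. A sufficiently small $\eta<\delta/4$ finishes the construction. □

### 5.2. Negative definite solutions.

The negative eigenvalues produced above are small. Away from $-I$, the GMRES solution can have the wrong sign in every direction of the Krylov space. We first show how to continue an example from one step to the next.

**LEMMA 5.2.** *Let $m\ge2$ and let $\bar A_{m-1}$ be given. Suppose that $A_{m-1}$ is stable (respectively, dissipative) and that $X_{m-1}^{GM}<0$. Then $\bar A_{m-1}$ has an extension $\bar A_m$ for which $A_m$ is stable (respectively, dissipative) and $X_m^{GM}<0$.*

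*Proof.* The matrix $F=X_{m-1}^{GM}E_{m-1}A_{m,m-1}'$ has rank $p$. Take

$$A_m=\begin{bmatrix}A_{m-1}&F\\A_{m,m-1}E_{m-1}'&-\tau I\end{bmatrix},\qquad A_{m+1,m}=hI.$$

As $\tau\to\infty$, $p$ eigenvalues of $A_m$ are $-\tau+O(1)$ and the others tend to those of $A_{m-1}$. In the dissipative case, a Schur complement also gives $A_m+A_m'<0$ for large $\tau$. Fix such a $\tau$, and let $h\to\infty$.

The solution $X=X_m^{GM}$ satisfies $\|M\|^2+2h^2\|E_m'X\|^2\le g_{m-1}^2$. Since $A_m$ is stable, $X$ is bounded. Every limit point has the form $\tilde X\oplus0$ with $\|R_{m-1}(\tilde X)\|\le g_{m-1}$. By uniqueness,

$$X\to X_{m-1}^{GM}\oplus0,\qquad M\to R_{m-1}(X_{m-1}^{GM})=\begin{bmatrix}*&F\\F'&0\end{bmatrix}.$$

Partition $X$ in the same way. The last block column of (5) gives $X_{12}=O(h^{-2})$ and $h^2X_{22}\to-F'F$. For large $h$, both $X_{11}$ and its Schur complement $-h^{-2}(F'F+o(1))$ are negative definite. □

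**THEOREM 5.3.** (a) *Let $p=1$, and let $A_1$ and $A_2$ be stable. Then $X_1^{GM}$ and $X_2^{GM}$ each have a positive eigenvalue.*

(b) *Let $p=1$ and $n\ge3$. There is a problem of order $n+1$, with $A$ and all the $A_m$ stable, for which $X_m^{GM}<0$ for $m=3,\ldots,n$.*

(c) *Let $p\ge3$ and $n\ge1$. There is a problem of order $(n+1)p$, with $A$ dissipative, for which $X_m^{GM}<0$ for $m=1,\ldots,n$.*

*Proof.* (a) Use the notation (15), with $\|b\|=1$. Then $X_1^{GM}=z/(1+2z^2)>0$. At step 2, write

$$X_2^{GM}=\begin{bmatrix}x_0&x_1\\x_1&x_2\end{bmatrix}.$$

Orthogonality of the least squares residual gives $\rho:=M_{00}=g_2^2>0$. Also $M_{01}=x_0-\sigma x_1+qx_2$ and $M_{11}=2(x_1-dx_2)$. Equation (5) reads

$$M_{01}=z\rho,\qquad M_{11}+h^2x_1=(z^2+\chi)\rho,\qquad dM_{11}-h^2x_2=qz\rho.$$

With $\Delta=h^2(2+2d^2+h^2)$, the last two equations give

$$x_1=\frac\rho\Delta\big(2d\chi\sigma+h^2(z^2+\chi)\big),\qquad x_2=\frac\rho\Delta\big(2\chi\sigma-h^2qz\big).$$

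If $x_2\le0$, then $q>0$, and $zd>q$ gives $d>0$. Hence $x_1>0$ and $x_0=z\rho+\sigma x_1-qx_2>0$. So at least one diagonal entry is positive.

(b) Take $b=\sqrt{43}\,e_0$, $A_{4,3}=1$, and

$$A_3=\begin{bmatrix}0&-1&2\\1&0&-16\\0&1&-2\end{bmatrix},\qquad X=-\begin{bmatrix}32&-16&0\\-16&30&-1\\0&-1&2\end{bmatrix}.$$

Direct multiplication gives

$$M=\begin{bmatrix}11&0&11\\0&0&0\\11&0&10\end{bmatrix},\qquad MA_3=\begin{bmatrix}0&0&0\\0&0&0\\0&-1&2\end{bmatrix}=-DX.$$

Thus (5) holds and $X=X_3^{GM}$. The leading principal minors of $-X$ are $32$, $704$, and $1376$, so $X<0$.

The characteristic polynomials of $A_1,A_2,A_3$ are $x$, $x^2+1$, and $x(x^2+2x+17)$. Replacing $A_3$ by $A_3-\eta I$, with $\eta>0$ small, makes all three stable and keeps $X_3^{GM}<0$. Apply Lemma 5.2 repeatedly and take $A=A_{n+1}$.

(c) By Lemma 5.2, it suffices to treat the first step. Let

$$H=\begin{bmatrix}-1&-5&-2\\1&-4&-4\\0&0&-1\end{bmatrix},\qquad C=vv',\qquad v=(1,5,-11)'.$$

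Then $H+H'=-2ss'$ with $s=(1,2,1)'$. For symmetric $Y$, put

$$M(Y)=C-HY-YH',\qquad \Gamma(Y)=H'M(Y)+M(Y)H.$$

The diagonal of $\Gamma(e_0e_0')$ is $(2,-240,242)$. Thus its leading entry and the trace of its trailing block are both positive.

These two properties persist if we pad $H$ and $C$ with zeros to order $p$, and then replace them by $H-\eta I$ and $C+\eta I$ for small $\eta>0$. Now $H$ is dissipative and $C>0$. Every real symmetric matrix is orthogonally similar to one with constant diagonal. After an orthogonal change of basis fixing $e_0$, we may therefore assume that $\Gamma(e_0e_0')$ has a positive diagonal.

For $y>0$, define

$$Y=\operatorname{diag}(1,y,\ldots,y^{p-1}),\qquad D_{ij}=\frac{\Gamma(Y)_{ij}}{y^i+y^j}\quad(0\le i,j<p).$$

As $y\to0$, the matrix $Y^{1/2}DY^{1/2}$ tends to half the diagonal part of $\Gamma(e_0e_0')$. Hence $D>0$ for small $y$. Take $A_1=H$, $B_1=C^{1/2}$, and $A_{2,1}=D^{1/2}$. The identity $\Gamma(Y)=DY+YD$ is (5) for $X=-Y$, so $X_1^{GM}=-Y<0$. □

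**COROLLARY 5.4.** *Let $p=1$ and fix $m$. Among problems with $A_1,\ldots,A_m$ stable and $X_m^{GM}$ nonsingular, the possible numbers of negative eigenvalues of $X_m^{GM}$ are exactly $0,\ldots,m-1$ if $m\le2$, and $0,\ldots,m$ if $m\ge3$.*

*Proof.* Combine Theorem 5.1 with parts (a) and (b) of Theorem 5.3. □

## 6. An illustrative example.

The freedom described by Theorem 3.1 can be seen in closed form at the second step. For $-1<d\le2$, take $b=e_0$ and

$$\bar A_2=\begin{bmatrix}-1&d-3(1+d^2)/(1+d)\\1&-d\\0&\sqrt{1+d^2}\end{bmatrix}.$$

Both $A_1$ and $A_2$ are stable. By (16),

$$a_1^{-2}=2,\qquad a_2^{-2}=18,\qquad g_1^{-2}=3,\qquad g_2^{-2}=21+\frac83\Big(\frac{2-d}{1+d}\Big)^2.$$

The Arnoldi history does not depend on $d$. At $d=2$, the identity (2) holds. As $d$ decreases to $-1$, the norm $g_2$ takes every value in $(0,1/\sqrt{21}\,]$, which is the whole range allowed by (8).

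## 7. Conclusions.

We have determined all pairs of Arnoldi and GMRES residual histories for Lyapunov equations with one column and stable projected matrices. Beyond the first step, the only part of Brown's relation that remains is the inequality (3). For several columns, its strict form is sufficient even among symmetric negative definite matrices. For one column, we have also determined the nonsingular inertia sequences that occur near $-I$, and the nonsingular inertias that occur at a given step when the projected matrices are stable.

The following questions are not settled here.

- Which pairs of histories occur for real dissipative $A$ when $p=1$? Theorem 4.2(a) shows that (8) is not sufficient.
- Can $X_m^{GM}$ be negative definite for dissipative $A$ when $p=1$ or $p=2$?
- What are the corresponding results for the discrete-time equation?
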